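# Asymptotically Sharp Convex Prophet Inequalities for Monomial Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler buys one unit of a divisible good from $n$ suppliers who arrive online. Supplier $i$ charges $a_ix^p$ for a quantity $x$, where $p>1$ is fixed and the coefficients $a_i\in[\ell,u]$ are independent with known distributions. For the model with an outside option ($a_1=1$), Qin, Rajagopal, Vardi and Wierman bounded the competitive ratio by a quantity of order $n^{p-1}/\ell$, which is tight as $u\to\infty$. We determine the joint dependence on $n$, $\ell$ and $u$. Our closed-form expression is correct up to a factor depending only on $p$ for all $n\ge3$, and up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\ell$ and $u$. For fixed $\ell$ and $u\to\infty$, the worst ratio over all horizons is $(1+o(1))(\ln u)^{p-1}/\ell$. For fixed $\ell$ and $u$, the ratio tends to $1$ at rate $(\ln n)/n$, and we find the constant. Without an outside option, we determine the ratio up to a factor $1+o(1)$ whenever $n$ or $u/\ell$ tends to infinity.

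## Keywords

Prophet inequality, online procurement, convex costs, competitive ratio

## 1. INTRODUCTION

Consider a firm that must cover a fixed demand by contracting with $n$ suppliers, one at a time. The firm knows the distribution of each supplier's cost function, but sees the function only when the supplier arrives, and contracts cannot be revised. A utility that buys generation capacity in advance faces such a problem, with costs that are commonly modeled as quadratic. A *convex prophet inequality* compares the expected cost of this firm, the gambler, with that of a prophet who knows all the costs from the start.

Qin, Rajagopal, Vardi and Wierman [1] introduced the problem. Their main theorem concerns costs $a_ix^p$ with independent $a_i\in[\ell,u]$ and an outside option $a_1=1$. It bounds the competitive ratio by
$$\left(1+\frac{n-1}{\ell^{1/(p-1)}}\right)^{p-1}.\tag{1}$$
This is the best possible bound that does not involve $u$. Without an outside option, they find the ratio for $n=p=2$ and state a lower bound for quadratic costs and general $n$. The model is studied further in [2], whose full text we have not consulted; our comparisons refer to the statements in [1].

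The bound (1) suggests that foresight becomes polynomially more valuable as suppliers are added. We show that, for fixed $\ell$, this growth stops when $n$ is of order $\ln u$. An adversary hurts the gambler by offering many suppliers who are probably cheap, while keeping a noticeable probability that all of them are expensive. With bounded coefficients, only logarithmically many cheap suppliers can be hidden in this way. Quantifying this tradeoff gives the competitive ratio for long horizons, including its leading constant. The same argument handles the model without an outside option for every $p>1$.

With linear costs the problem is one of optimal stopping, and no constant ratio is possible in general [3]. Livanos and Mehta [4] obtain distribution-dependent constants for classes of i.i.d. costs. For bounded costs, Li and Wu [5] prove that the ratio for independent variables is $\Theta(\sqrt{u/\ell})$. They also nearly determine the i.i.d. ratio, and Yu [6] closes the remaining gap; a transition at $n\approx\ln(u/\ell)$ appears there too. These results do not cover $p>1$, where the prophet benefits from every cheap supplier. Indeed, without an outside option, we find that the worst ratio over all horizons exceeds $\sqrt{u/\ell}$ by a factor of order $(\ln(u/\ell))^{(p-1)/2}$.

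## 2. MODEL AND PRELIMINARIES

Fix $p>1$, $n\ge2$ and $0<\ell<u<\infty$. At stage $i$ the gambler observes $a_i$ and buys $x_i\ge0$ at cost $a_ix_i^p$, subject to $\sum_ix_i=1$. The *ratio* $\rho$ of an instance is the expected cost of the best online policy divided by the expected offline optimum. We consider two models.

- *With an outside option*, $\ell<a_1=1<u$, and $a_2,\dots,a_n$ are independent with values in $[\ell,u]$. The supremum of $\rho$ is denoted by $R=R(n,\ell,u)$.
- *Without an outside option*, $a_1,\dots,a_n$ are independent with values in $[\ell,u]$. The supremum is denoted by $R^*=R^*(n,\ell,u)$.

Throughout, we write
$$r=p-1,\qquad \gamma=r/p,\qquad N=n-1,\qquad K=(u/\ell)^{1/r}.$$

### 2.1 The optimal algorithm

Call $b_i=(u/a_i)^{1/r}\in[1,K]$ the *capacity* of supplier $i$, and let $S=\sum_ib_i$. By Hölder's inequality, the cheapest way to buy a quantity $q$ offline is in proportion to the capacities, at cost $uq^pS^{-r}$.

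The dynamic program of [1] has a similar form. For a positive random variable $X$, let $\|X\|=(\mathbb EX^{-r})^{-1/r}$. Define
$$B_{n+1}=0,\qquad B_i=\|b_i+B_{i+1}\|,\qquad A=B_1.$$
By backward induction, the optimal expected cost of buying $q$ online from suppliers $i,\dots,n$ is $uq^pB_i^{-r}$. It is attained by buying the fraction $b_i/(b_i+B_{i+1})$ of the remaining demand at stage $i$. All our upper bounds are for this adaptive policy. We have $B_i\ge B_{i+1}+1$ and, by Jensen's inequality,
$$\rho=\frac1{A^r\,\mathbb ES^{-r}}\le\left(\frac{\mathbb ES}{A}\right)^r.\tag{2}$$

Conditioning both expected costs on $b_1$ shows that $R^*$ is unchanged if we require $b_1$ to be deterministic. We assume this from now on.

### 2.2 The parameters of the bound

Let $s=u^{1/r}$ in the model with an outside option, and $s=1$ in the model without one. In both models $b_1\ge s$, so $A\ge s+N$. For $k\ge1$ and $z\ge1$, let $\lambda_k(z)=k(1-z^{-r/k})$. Set
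$$g=s+N,\qquad \Delta=\max\{g,\sqrt K\},\qquad L=\lambda_N(\Delta),\qquad T=KL,\qquad d=\max\{g,\sqrt T\},$$
and define
$$\boxed{\ \Phi=\left(d^{-\gamma}+\Big(\frac d{d+T}\Big)^{\gamma}\right)^{-p}.\ }\tag{3}$$
In our hard instances, $d$ is the total capacity that is always available. The prophet typically also sees about $L$ suppliers of capacity $K$, on which the gambler cannot rely.

An equivalent form of (3) is
$$\Phi=\frac{(1+T/d)^r}{(1+w)^p},\qquad\text{where } w=\Big(\frac{d+T}{d^2}\Big)^\gamma\le2.\tag{4}$$
It arises from the following identity, which is verified by differentiation. For $z,t>0$,
$$\min_{y>0}\ (y+z)^r\big((yz)^{-r}+t^{-r}\big)=\big(z^{-\gamma}+(z/t)^\gamma\big)^p,\tag{5}$$
and the minimum is attained at $y=z(t/z^2)^\gamma$.

The function $\lambda_k(z)$ increases in both arguments and lies between $(1-1/e)\min\{k,r\ln z\}$ and $\min\{k,r\ln z\}$. It is concave in $\ln z$ and vanishes at $z=1$. Hence $\ln z'\sim\ln z$ implies $\lambda_k(z')\sim\lambda_k(z)$, uniformly in $k$.

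We call a sequence of parameters $(n,\ell,u)$ *diverging* if $\max\{n,u/\ell\}\to\infty$, or equivalently $\Delta\to\infty$. Write $\Lambda=\ln\Delta$. Along a diverging sequence,
$$L\ge1-o(1),\qquad L=\Theta(\min\{N,\Lambda\}),\qquad (1-o(1))\Delta\le d=O(\Delta\sqrt\Lambda).\tag{6}$$
Implicit constants depend only on $p$ unless we say otherwise.

## 3. POLYNOMIAL PROPHET INEQUALITIES

This section states our results for the model with an outside option. The first is an explicit bound that is strictly smaller than (1) for every finite $u$.

THEOREM 1. *For $p>1$, $n\ge3$ and $0<\ell<1<u$,*
$$R\le\left(1+\frac{(\ell^{-1/r}-u^{-1/r})\,\min\{n-1,\ p\ln(u^{1/r}+n-1)\}}{1+(n-1)u^{-1/r}}\right)^{r}.$$

For example, take $p=2$, $\ell=1/2$, $u=2$ and $n=1000$. Then (1) equals $1999$, the trivial bound $u/\ell$ equals $4$, and Theorem 1 gives $R<1.042$.

Our main result identifies the ratio.

THEOREM 2. *Fix $p>1$, and let $\Phi$ be given by (3) with $s=u^{1/r}$.*

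*(i) As $n\to\infty$, $R/\Phi\to1$ uniformly over all $0<\ell<1<u$.*

*(ii) As $u/\ell\to\infty$, $R/\Phi\to1$ uniformly over all parameters with $n\ge2$ and $g\ge\sqrt T$.*

*(iii) There is a constant $C_p$ such that $\Phi/C_p\le R\le C_p\Phi$ for all $n\ge3$ and $0<\ell<1<u$.*

If $n$ and $\ell$ are fixed and $u\to\infty$, then eventually $d=g$, while $w\to0$ and $T/d\to(n-1)\ell^{-1/r}$. Thus part (ii) recovers (1) and its tightness as a limiting case. Maximizing over $n$ first gives a different answer.

COROLLARY 1. *For fixed $p>1$ and $0<\ell<1$, as $u\to\infty$,*
$$\sup_{n\ge2}R(n,\ell,u)=(1+o(1))\,\frac{(\ln u)^{p-1}}{\ell}.$$

When the support is fixed, the ratio tends to $1$, and we can find the next term.

THEOREM 3. *For fixed $p>1$ and $0<\ell<1<u$, as $n\to\infty$,*
$$R=1+\frac{p(p-1)}2\big(\sqrt K-1\big)^2\,\frac{\ln n}n+O\Big(\frac{\ln\ln n}n\Big),$$
*where the implicit constant depends on $p$ and $u/\ell$.*

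Theorem 2 leaves the leading constant open when $n\ge3$ is fixed, $u/\ell\to\infty$ and $g<\sqrt T$. There our proof places every limit point of $R/\Phi$ in $[(\frac{n-2}{n-1})^r,1]$.

The case $n=2$ can be solved exactly. The function $\psi(a)=(1+a^{-1/r})^{-r}=\min_{0\le x\le1}\{(1-x)^p+ax^p\}$ is concave, and $\rho=\psi(\mathbb Ea_2)/\mathbb E\psi(a_2)$. Let $\alpha_0+\alpha_1a$ be its chord over $[\ell,u]$. For a given mean, the worst distribution is supported on $\{\ell,u\}$. Since $\psi$ lies below the extended chord outside $[\ell,u]$, Hölder's inequality gives
$$R(2,\ell,u)=\max_{a>0}\frac{\psi(a)}{\alpha_0+\alpha_1a}=\big(\alpha_0^{1/p}+\alpha_1^{1/p}\big)^{-p}.$$

## 4. UPPER BOUNDS

The arguments in Sections 4 to 6 apply to both models. We prove two lower bounds on the prophet's cost and then show that, asymptotically, they can be added.

### 4.1 The expected capacity

The first lemma limits how far the prophet's expected capacity can exceed $A$. Its first step compares each distribution with one on the endpoints of its range, as in the balayage technique of Hill and Kertz [7].

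LEMMA 1. *Every instance with capacities in $[1,K]$ satisfies*
$$\mathbb ES\le A+(K-1)\min\{N,\ p\ln A\}.\tag{7}$$
*Moreover, for every $0<\epsilon<1$,*
$$\mathbb ES\le(1+p\epsilon)A+K\left(\frac{\lambda_N(A)}{1-\epsilon^r}+2p\ln\frac1\epsilon\right).\tag{8}$$

PROOF. Let $W=K-1$. For $i\ge2$, put
$$\beta_i=1+B_{i+1}\le B_i,\qquad t_i=1-(\beta_i/B_i)^r,\qquad \delta_i=\mathbb Eb_i-1-(B_i-\beta_i).$$
Then $\mathbb ES-A=\sum_{i\ge2}\delta_i$ and $\delta_i\le\mathbb Eb_i-1\le W$. This gives $\mathbb ES\le A+NW$.

The convex function $b\mapsto(b+B_{i+1})^{-r}$ lies below its chord on $[1,K]$. Taking expectations and rearranging, we get
$$\mathbb Eb_i-1\le\frac{Wt_i}{1-(1+W/\beta_i)^{-r}}.\tag{9}$$
For $\xi>0$ we have $(1+\xi)^r-1\ge r\ln(1+\xi)\ge r\xi/(1+\xi)$, and therefore
$$\frac1{1-(1+\xi)^{-r}}\le\frac pr+\frac1{r\xi}.$$
Since $t_i\le r\ln(B_i/\beta_i)$, inequality (9) yields
$$\mathbb Eb_i-1\le(pW+\beta_i)\ln(B_i/\beta_i)\le pW\ln(B_i/\beta_i)+B_i-\beta_i.$$
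That is, $\delta_i\le pW\ln(B_i/\beta_i)$. Because $\beta_i\ge B_{i+1}$, we also have
$$\prod_{i=2}^jB_i/\beta_i\le A/\beta_j\qquad(2\le j\le n).\tag{10}$$
Taking $j=n$, where $\beta_n=1$, completes the proof of (7).

For (8), note that the indices with $\beta_i>\epsilon W$ form an initial segment of $\{2,\dots,n\}$. If it is nonempty, then by (10) it contributes to $\sum_i\delta_i$ at most
$$pW\ln\frac A{\epsilon W}=pW\ln\frac{\epsilon A}W+2pW\ln\frac1\epsilon\le p\epsilon A+2pW\ln\frac1\epsilon.$$
For every other index, (9) gives $\delta_i\le Wt_i/(1-\epsilon^r)$. Finally, (10) gives $\prod_{i=2}^n(1-t_i)\ge A^{-r}$. The AM–GM inequality then shows that $\sum_{i=2}^nt_i\le\lambda_N(A)$. ∎

PROOF OF THEOREM 1. The function $\min\{N,p\ln x\}/x$ decreases for $x\ge e$, and $A\ge g\ge3$. So (2) and (7) give, in both models,
$$\rho\le\left(1+\frac{(K-1)\min\{N,\ p\ln g\}}g\right)^r\qquad(n\ge3).\tag{11}$$
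Now substitute $g=u^{1/r}+n-1$. ∎

### 4.2 The cost of expensive outcomes

The second lemma does not involve $K$. It allows infinite capacities, with $\infty^{-r}=0$, so it can be used to isolate the outcomes in which no supplier is cheap.

LEMMA 2. *Let $b_1\ge1$ be a finite constant. Let $b_2,\dots,b_n$ be independent with values in $[1,\infty]$, each finite with positive probability. Then there are $y\ge1$ and $z\ge b_1+N$ such that $y+z=A+1$ and $\|S\|\le yz$.*

PROOF. Let $S_i=b_i+\dots+b_n$. For $i=n,\dots,2$ we construct $y_i$ such that $1\le y_i\le B_i-(n-i)$ and
$$\|c+S_i\|\le y_i\,(c+B_i+1-y_i)\qquad\text{for all }c\ge0.\tag{12}$$
For $i=n$, take $y_n=B_n$ and use $c+b_n\le(c+1)b_n$.

Suppose that $y_{i+1}$ has been constructed. The function $f(c)=\|c+b_i\|$ is concave on $[0,\infty)$, by Minkowski's inequality for the negative exponent $-r$. (An atom at infinity only multiplies $f$ by a constant.) At $c=B_{i+1}$ it has value $B_i$ and derivative
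$$\sigma=B_i^p\ \mathbb E(b_i+B_{i+1})^{-p}.$$
Jensen's inequality gives $\sigma\ge1$, and $b_i\ge1$ gives $\sigma\le B_i/(1+B_{i+1})$. Set $y_i=\sigma y_{i+1}$. Then
$$1\le y_i\le B_i\left(1-\frac{n-i}{1+B_{i+1}}\right)\le B_i-(n-i).$$
Condition on $b_i$, apply (12) for $i+1$, and bound $f$ by its tangent at $B_{i+1}$. This gives
$$\begin{aligned}
\|c+S_i\|&\le y_{i+1}\,f(c+B_{i+1}+1-y_{i+1})\\
&\le y_{i+1}\big(B_i+\sigma(c+1-y_{i+1})\big)\\
&=y_i(c+1)+y_{i+1}(B_i-y_i).
\end{aligned}$$
Since $y_{i+1}\le y_i\le B_i$, this proves (12) for $i$.

To finish, take $i=2$, $c=b_1$, $y=y_2$ and $z=A+1-y_2$. ∎

### 4.3 Combining the two bounds

PROPOSITION 1. *In either model, every sequence of instances with diverging parameters satisfies $\rho\le(1+o(1))\Phi$.*

PROOF. It suffices to prove the claim along some subsequence of any given subsequence. We may therefore assume that each case distinction below is resolved in the same way along the whole sequence.

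*Step 1: $A>\Delta\Lambda$.* By (2), (7) and (6),
$$\rho^{1/r}\le1+\frac{K\min\{N,\ p\ln(\Delta\Lambda)\}}{\Delta\Lambda}=1+O\Big(\frac T{\Delta\Lambda}\Big)=1+o(T/d).$$
If $T/d\to\infty$, then $\rho=o(\Phi)$ by (4). If $T/d$ is bounded, then $\rho\to1$ and $w\to0$, so $\Phi\ge1-o(1)$. The claim holds in both cases. From now on, assume $A\le\Delta\Lambda$.

*Step 2: the mean.* We claim that
$$\mathbb ES\le(1+o(1))(A+T).\tag{13}$$
If $N$ is bounded, then $L\sim N$ and (7) suffices. If $N\to\infty$, then $L\to\infty$ and $\lambda_N(A)\le\lambda_N(\Delta\Lambda)\sim L$. In this case apply (8) with $\epsilon$ fixed, and then let $\epsilon\to0$.

If $T/d^2\to0$, then $w\to0$ and eventually $d=g\le A$. The proposition then follows from (2), (4) and (13).

So assume that $T/d^2$ is bounded away from $0$. By (6), $\sqrt K\le\Delta=O(\sqrt{K\Lambda})$. Consequently $K\to\infty$, and
$$A\le K^{1/2+o(1)},\qquad T=K^{1+o(1)},\qquad \mathbb ES\le T'\ \text{ for some }T'\sim T.$$

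*Step 3: outcomes with no cheap supplier.* Let $\tau=K^{1-\gamma/4}$, and let $G$ be the event that $b_i\le\tau$ for all $i$. Eventually $\|b_i\|\le A<\tau$ for all $i$, so $\Pr[G]>0$ and $b_1<\tau$.

Let $\tilde b_i=b_i$ if $b_i\le\tau$, and $\tilde b_i=\infty$ otherwise. Define $\tilde B_i$, $\tilde A$ and $\tilde S$ from these capacities. Then $\tilde B_i\ge B_i$. Put $\eta_i=B_i^{-r}-\tilde B_i^{-r}$ for $i\le n$, and $\eta_{n+1}=0$. By convexity of $x^{-r}$,
$$(b+B_{i+1})^{-r}-(b+\tilde B_{i+1})^{-r}\le\eta_{i+1}\qquad(b\ge1).$$
Hence $\eta_i\le\eta_{i+1}+\tau^{-r}\Pr[b_i>\tau]$. Summing over $i$ and using Markov's inequality, we get
$$1-(A/\tilde A)^r=A^r\eta_1\le A^r\tau^{-p}\,\mathbb ES\le K^{-r/4+o(1)}.$$
Thus $\tilde A\sim A$. Lemma 2 now provides $y\ge1$ and $z\ge g$ such that
$$y+z\sim A,\qquad Q:=\mathbb E[S^{-r}\mathbf 1_G]=\mathbb E\tilde S^{-r}\ge(yz)^{-r}.\tag{14}$$

*Step 4: the remaining outcomes.* Conditioned on $G$, the capacities are independent, lie in $[1,\tau]$, and are stochastically smaller than before. The value of $B_1$ for the conditioned instance is therefore at most $A$. Applying (7) to it gives
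$$\mathbb E[S\mid G]\le A+p\tau\ln A=o(T).$$
By Jensen's inequality, $Q\ge\Pr[G]\,\mathbb E[S\mid G]^{-r}$. It follows that $\Pr[G]\,T^{-r}=o(Q)$.

Let $h(x)=(T')^{-r}(p-rx/T')$ be the tangent to $x^{-r}$ at $T'$. We have $h(S)\le S^{-r}$, $h(S)\le p(T')^{-r}$ and $\mathbb Eh(S)\ge(T')^{-r}$. Therefore
$$\mathbb ES^{-r}\ge Q+\mathbb Eh(S)-\mathbb E[h(S)\mathbf 1_G]\ge Q+(T')^{-r}-p(T')^{-r}\Pr[G]\ge(1-o(1))(Q+T^{-r}).$$
Together with (2), (14) and (5), this gives
$$\frac1\rho\ge(1-o(1))(y+z)^r\big((yz)^{-r}+T^{-r}\big)\ge(1-o(1))\big(z^{-\gamma}+(z/T)^\gamma\big)^p.$$
Over $z\ge g$, the quantity $(z^{-\gamma}+(z/T)^\gamma)^p$ is smallest at $z=\max\{g,\sqrt T\}=d$. Its value there is at least $1/\Phi$. ∎

## 5. WORST CASE DISTRIBUTIONS

The two-stage hard instance in [1] is a point mass followed by a distribution on $\{\ell,u\}$. We use point masses followed by a block of such distributions.

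Define $M=N-1$ if there is an outside option and $d>g$. In all other cases, let $M=N$.

PROPOSITION 2. *In either model, for every diverging sequence of parameters with $M\ge1$, there are instances with $\rho\ge(1-o(1))(M/N)^r\,\Phi$.*

PROOF. *The instance.* Start with capacity $s$ at stage $1$ and capacity $1$ at every other stage. Add $d-g$ to stage $1$ if there is no outside option, and to stage $2$ otherwise. This is feasible because
$$d-g\le\max\{0,\sqrt{KN}-N\}\le(K-1)/2.$$
The capacities now sum to $d$, and the last $M$ of them equal $1$. Put
$$k=\min\{M,\lceil\Lambda^2\rceil\},\qquad y=d\max\{w,1/\Lambda\},\qquad y_0=y/\Lambda^3.$$
By (4) and (6), $\ln y_0\sim\Lambda$, so eventually $y_0>1$. Let $\theta_i=y_0^{1/k}$ for $n-k<i<n$, and let $\theta_n=\Lambda^3y_0^{1/k}$. These $k$ numbers have product $y$. For each $i>n-k$, replace the capacity by
$$b_i=\begin{cases}1&\text{with probability }\theta_i^{-r},\\K&\text{otherwise.}\end{cases}$$

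*The gambler.* Keeping only the outcome $b_i=1$ in the definition of $B_i$ gives $B_i\le\theta_i(1+B_{i+1})$ for $i>n-k$. Hence
$$B_{n-k+1}\le\sum_{j=n-k+1}^n\ \prod_{i=n-k+1}^j\theta_i\le y+\frac{(k-1)y}{\Lambda^3}\le(1+1/\Lambda)\,y.$$
The earlier stages are deterministic, so
$$A\le d+(1+1/\Lambda)y\le(1+o(1))(d+dw).\tag{15}$$

*The prophet.* Let $J$ count the random stages with $b_i=K$. Then $S=d+(K-1)J$ and $\Pr[J=0]=y^{-r}$. Also, $J$ stochastically dominates a binomial variable with $k$ trials and mean $\nu=\lambda_k(y_0)\sim\lambda_k(\Delta)$.

If $k=M$, then $\lambda_k(\Delta)\ge(M/N)L$. Otherwise $k\ge\Lambda^2$, and $\lambda_k(\Delta)\sim r\Lambda\ge L$. Since $\nu=O(\Lambda)=o(d)$, in both cases
$$U:=d+(K-1)\nu\ge(1-o(1))\frac MN(d+T).\tag{16}$$

Fix $\epsilon\in(0,1)$. We claim that $\max\{1,\nu\}^r\Pr[J<(1-\epsilon)\nu]\to0$. Along subsequences with $k\to\infty$, we have $\nu\to\infty$, and the Chernoff bound $e^{-\epsilon^2\nu/2}$ applies. Along subsequences with $k$ bounded, $\nu\le k$ and $\Pr[J=k]\to1$. This proves the claim.

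If $J\ge1$, then $S\ge U/\max\{1,\nu\}$. If $J\ge(1-\epsilon)\nu$, then $S\ge(1-\epsilon)U$. Since $\epsilon$ is arbitrary, we obtain
$$\mathbb ES^{-r}\le(yd)^{-r}+(1+o(1))U^{-r}.$$
Using (15), (16) and $y\ge dw$, we conclude that
$$\frac1\rho\le(1+o(1))\Big(\frac NM\Big)^r(d+dw)^r\big((d^2w)^{-r}+(d+T)^{-r}\big)=(1+o(1))\Big(\frac NM\Big)^r\frac1\Phi.$$
The equality is (5) with $z=d$ and $t=d+T$, whose minimizer is $dw$. ∎

PROOF OF THEOREM 2. In part (i) we have $M/N\to1$, and in part (ii) we have $M=N$. Both parts follow from Propositions 1 and 2. The convergence is uniform because the propositions hold along every diverging sequence.

For (iii), suppose that $R/\Phi$ tends to $0$ or $\infty$ along a sequence with $n\ge3$. Since $M/N\ge1/2$, the two propositions rule out a diverging subsequence. So $n$ and $K$ are bounded. But $1\le R\le K^r$ and $3^{-p}\le\Phi\le(1+KN)^r$, which is a contradiction. ∎

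PROOF OF COROLLARY 1. For large $u$ we have $s\ge\max\{e,\sqrt K\}$, so $\Delta=g$ for every $n$. By (4),
$$\Phi\le\Big(1+\frac{rK\ln g}g\Big)^r\le\Big(1+\frac{rK\ln s}s\Big)^r=(1+\ell^{-1/r}\ln u)^r.$$
Proposition 1 gives the upper bound, uniformly in $n$. For $n=\lceil(\ln u)^2\rceil$, we have $L\sim\ln u$, $d=g\sim s$ and $w\to0$. Thus $\Phi\sim(\ln u)^r/\ell$, and Theorem 2(i) gives the lower bound. ∎

## 6. LONG HORIZONS

Logarithmic gaps between online and offline values are familiar in other stochastic allocation problems; see, e.g., [8]. Here the worst-case coefficient can be computed exactly.

PROOF OF THEOREM 3. In this proof, implicit constants depend on $p$ and $K$. Let $\mu_i$ and $v_i$ be the mean and variance of $b_i$. For $i<n$ we have $n-i\le B_{i+1}\le K(n-i)$. Taylor expansion of $(B_{i+1}+b)^{-r}$ about $b=\mu_i$ gives
$$B_i=B_{i+1}+\mu_i-\frac{p\,v_i}{2B_{i+1}}+O\big((n-i)^{-2}\big),\qquad \ln\frac{B_i}{B_{i+1}}=\frac{\mu_i}{B_{i+1}}+O\big((n-i)^{-2}\big).$$
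Summing over $i$, we obtain
$$\mathbb ES-A=\frac p2\sum_{i<n}\frac{v_i}{\mu_i}\ln\frac{B_i}{B_{i+1}}+O(1).\tag{17}$$
Since $\mathbb E[(K-b_i)(b_i-1)]\ge0$,
$$\frac{v_i}{\mu_i}\le\frac{(K-\mu_i)(\mu_i-1)}{\mu_i}\le(\sqrt K-1)^2.$$
Equality holds for the distribution on $\{1,K\}$ with mean $\sqrt K$.

Let $\kappa=\frac p2(\sqrt K-1)^2$. The logarithms in (17) are nonnegative and sum to $\ln n+O(1)$, so $\mathbb ES-A\le\kappa\ln n+O(1)$. Since $A\ge n$, inequality (2) gives $\rho\le1+r\kappa(\ln n)/n+O(1/n)$.

For the lower bound, use the extremal distribution in the last $k=\lfloor n/\ln n\rfloor$ stages. Let $b_1=s$, and let all other capacities equal $1$. Then $A=n+O(k)$, and (17) gives $\mathbb ES-A=\kappa\ln k+O(1)$. Moreover, $n\le S\le Kn$ and $\operatorname{Var}S=O(n)$. A second-order expansion therefore gives $\mathbb ES^{-r}=(\mathbb ES)^{-r}(1+O(1/n))$. Hence
$$\rho=\left(1+\frac{\kappa\ln k+O(1)}{n+O(k)}\right)^r\big(1+O(1/n)\big)=1+r\kappa\,\frac{\ln n}n+O\Big(\frac{\ln\ln n}n\Big).\qquad∎$$

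## 7. NO OUTSIDE OPTION

Without an outside option, the adversary can place the point mass of Section 5 at the first stage. Our bounds then match along every diverging sequence.

THEOREM 4. *Fix $p>1$, and let $\Phi$ be given by (3) with $s=1$. Then $R^*/\Phi\to1$ as $\max\{n,u/\ell\}\to\infty$. For all $n\ge2$ and $0<\ell<u$, the quotient $R^*/\Phi$ lies between two positive constants depending only on $p$. Furthermore:*

*(i) For fixed $n\ge2$, as $u/\ell\to\infty$,*
$$R^*\sim2^{-p}(n-1)^{(p-1)/2}\sqrt{u/\ell}.$$

*(ii) As $u/\ell\to\infty$,*
$$\sup_{n\ge2}R^*\sim2^{-p}\Big(\frac12\ln\frac u\ell\Big)^{(p-1)/2}\sqrt{u/\ell}.$$

*(iii) For fixed $\ell<u$ and $n\to\infty$, $R^*$ has the expansion in Theorem 3.*

PROOF. Here $M=N$, so Propositions 1 and 2 give $R^*/\Phi\to1$. The bounds for all parameters follow as in Theorem 2(iii).

In part (i), $L\to N$, eventually $d=\sqrt T$, and $w\to1$. So (4) gives $\Phi\sim2^{-p}(KN)^{r/2}$, and $K^{r/2}=\sqrt{u/\ell}$.

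For part (ii), first take $n=\lceil(\ln K)^2\rceil$. Then $L\sim r\ln\sqrt K=\frac12\ln(u/\ell)$, and again $\Phi\sim2^{-p}(KL)^{r/2}$. This gives the lower bound.

For the upper bound, (4) and $1+w\ge2\sqrt w$ imply $\Phi\le2^{-p}(d+T)^{r/2}$. Uniformly over $n\le\sqrt K\ln K$, we have $d=o(T)$ and $L\le(\frac12+o(1))\ln(u/\ell)$, which gives the claimed bound. For larger $n$, (11) gives $R^*\le(1+pK(\ln n)/n)^r=O(K^{r/2})$, which is of smaller order.

Part (iii) is the argument of Section 6 with $s=1$. ∎

For $n=p=2$, part (i) gives $\frac14\sqrt{u/\ell}$, in agreement with the exact value in [1, Theorem 4]. For quadratic costs and any fixed $n$, the coefficient of $\sqrt{u/\ell}$ is $\sqrt{n-1}/4$. Thus, for widely spread independent coefficients, additional suppliers first make the problem harder. The effect saturates once $n$ is large compared with $\ln(u/\ell)$.
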